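# A Tight Square-Root Bound for Re-Optimization in Fluid Processing Networks with a Constant Uncertainty Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well a fluid processing network can be controlled when its arrival rates are uncertain and its state is observed only at the start of each of $p$ periods. We use the model of Ben-Gigi, Shindin and Shtern, with nonnegative costs and an uncertainty budget over buffers that is constant in time. They propose partially adaptive affine controllers as an alternative to re-optimization, which solves the static robust problem again at every observation.

We prove that the worst-case cost of re-optimization is at most $2\sqrt3$ times the geometric mean of the optimal static and optimal adaptive costs. It is therefore within a factor $2\sqrt{3p}$ of the adaptive optimum. Without processing costs or overload, the constant $2\sqrt3$ improves to $2$, which is best possible. Three-buffer networks show that re-optimization can lose a factor $\sqrt p/2$ to the best affine controller, and that the best affine controller can lose a factor $p/24$ to re-optimization.

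For equally spaced observations, one linear program per period achieves a factor $12\sqrt p$. Unless P = NP, no polynomial-time controller achieves $\sqrt p/60$ on all networks. Under that hypothesis, the worst-case ratio $\Theta(p)$ of affine controllers can be improved in polynomial time to $\Theta(\sqrt p)$ and no further.

## 1 Introduction

A processing network stores jobs in buffers and moves them onward using servers of limited capacity. Its fluid model replaces jobs by continuous flows. Minimizing holding and processing costs then becomes a Separated Continuous Linear Program (SCLP), for which Weiss [16] developed a simplex algorithm.

Bertsimas et al. [4] and Ship et al. [15] protect this model against uncertain rates, using the budgeted sets of [5]. Their robust problems are *static*: one control trajectory must be feasible for every realization. The usual way to add feedback is *re-optimization*, also called folding-horizon control. At every observation, the static problem is solved again from the observed state.

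Ben-Gigi, Shindin and Shtern [1] take a different route, based on affine decision rules [2]. Their *partially adaptive affine* (PAdA) controller depends affinely on the states observed at predetermined times. They point out that such a controller plans for its own later adaptation, which re-optimization does not, and that it needs no online optimization. In their one-buffer example it matches the best adaptive controller. They do not bound its loss on general networks, or its advantage over re-optimization.

Several works bear on this comparison. Gorissen et al. [10, Section 10] show by examples that folding-horizon robust optimization can outperform affine rules. For two-stage problems with budgeted uncertainty, El Housni and Goyal [7] show that affine rules can have an unbounded gap when the recourse matrix is a network matrix, and Feige et al. [8] prove hardness of approximation for covering problems. Maglaras [12] constructs fluid-scale asymptotically optimal discrete-review policies when the rates are known.

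The closest analysis is that of Chen et al. [6]. They study online scheduling algorithms that repeatedly optimize the remaining jobs while ignoring future arrivals. Their constant competitive ratios require extra server speed and a supermodular residual optimum. We assume neither, and compare worst-case costs over the uncertainty set. To our knowledge, no network-independent approximation guarantee was previously published for re-optimization in robust fluid networks.

**Our Contribution.** Let $V^{\rm sta}$, $V^{\rm aff}$ and $V^{\rm ada}$ be the optimal worst-case costs of static, PAdA and arbitrary partially adaptive controllers with $p$ periods. Let $V^{\rm re}$ be the worst-case cost of re-optimization. For nonnegative costs, a constant budget over buffers and arbitrary observation times, we prove

$$V^{\rm re}\le 2\sqrt{3\,V^{\rm sta}V^{\rm ada}}\le 2\sqrt{3p}\;V^{\rm ada}.$$

Without processing costs or overload, we obtain $V^{\rm re}\le2\sqrt{V^{\rm sta}V^{\rm ada}}$ and show that the constant $2$ is sharp. We then prove lower bounds of matching order. For $p\ge2$ equal periods, the worst ratio to $V^{\rm ada}$ over all networks is bounded as follows.

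| Controller | Lower bound | Upper bound |
|---|---|---|
| Optimal static or optimal PAdA | $p/24$ | $p$ |
| Re-optimization | $\sqrt p/2$ | $2\sqrt{3p}$ |
| Best polynomial-time controller | $\sqrt p/60$, unless P = NP | $12\sqrt p$ |

The networks behind the two square-root lower bounds depend on $p$. The last lower bound applies even to controllers that do not certify their own cost.

**Paper structure.** Section 2 describes the model and the controllers. Section 3 bounds the adaptive optimum from below. Section 4 analyzes re-optimization and its polynomial-time version. Section 5 compares re-optimization with PAdA controllers, and Section 6 proves the computational lower bound.

**Notation.** Vector inequalities are componentwise. The symbol $\circ$ denotes the componentwise product, $e_k$ is the $k$-th unit vector, and $a^+=\max\{a,0\}$.

## 2 Uncertain Fluid Networks and Their Controllers

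### 2.1 The fluid model

A network has $K$ buffers, $J$ flows and a set of servers. Flow $j$ drains buffer $k(j)$, belongs to one server, and has maximal rate $\mu_j$. It sends a fraction $P_{jk}\ge0$ of its output to buffer $k$, where $P_{j,k(j)}=0$, and the remainder leaves the system. Set

$$G_{kj}=\mu_j\big(\mathbf 1_{\{k=k(j)\}}-P_{jk}\big).$$

The set $E$ of admissible efforts consists of the vectors $\eta\in\mathbb R^J_+$ whose entries sum to at most one on each server. Starting from $\alpha\ge0$, the state and the cost are

$$x(t)=\alpha+\int_0^t\big(\lambda(s)-G\eta(s)\big)\,ds,\qquad \int_0^T\big(c^\top x(t)+g^\top\eta(t)\big)\,dt. \tag{1}$$

Here $c$ is the holding cost and $g=d\circ\mu$, where $d$ is the processing cost. A *realization* is a measurable function $\lambda(\cdot)$ with values in

$$\Lambda=\{\hat\lambda+\tilde\lambda\circ\epsilon:\ \|\epsilon\|_\infty\le1,\ \|\epsilon\|_1\le\Gamma\}.$$

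The following assumption holds throughout.

**Assumption 1.** The costs $c$ and $d$ are nonnegative, the budget $\Gamma\in[1,K]$ is constant in time, and $0\le\tilde\lambda\le\hat\lambda$.

This is the set $\mathcal U_1$ of [1] with a constant budget, and it includes box uncertainty. A budget in $(0,1)$ reduces to $\Gamma=1$ by rescaling $\tilde\lambda$. We say that there is *no overload* if every $\lambda\in\Lambda$ equals $G\eta$ for some $\eta\in E$. This is assumed only where stated.

Fix times $0=T_0<\dots<T_p=T$. Period $i$ is $(T_{i-1},T_i]$, and its length is $h_i$.

**Definition 1.** A *partially adaptive controller* chooses a measurable $E$-valued control for period $i$ as a function of $x(T_0),\dots,x(T_{i-1})$. It is *PAdA* if each $\eta(t)$ is affine in these states, and *static* if it does not depend on them. It is *feasible* if $x(t)\ge0$ for all $t$ and all realizations.

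The infima of the worst-case cost over the feasible controllers in these classes are $V^{\rm ada}\le V^{\rm aff}\le V^{\rm sta}$.

### 2.2 Static plans and re-optimization

Define

$$\underline\lambda=\hat\lambda-\tilde\lambda,\qquad \beta=\max_{\lambda\in\Lambda}c^\top(\lambda-\underline\lambda),\qquad \Delta=\frac{\beta T^2}{2},\qquad \delta=\frac\beta2\sum_{i=1}^p h_i^2.$$

The Cauchy–Schwarz inequality gives $\delta\ge\Delta/p$.

**Definition 2.** A *plan* from state $\xi\ge0$ with horizon $\tau$ is a measurable $\eta:[0,\tau]\to E$ whose planned trajectory

$$y(t)=\xi+\underline\lambda t-G\int_0^t\eta(s)\,ds$$

is nonnegative. Its cost is $\int_0^\tau(c^\top y+g^\top\eta)\,dt$.

The plans form a nonempty weakly compact subset of $L^2$, so a cheapest plan exists. Let $W$ be the least cost of a plan from $\alpha$ with horizon $T$.

If an open-loop control is started at time $t_0$ from $\xi=x(t_0)$, the actual state is

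$$x(t_0+t)=y(t)+\int_{t_0}^{t_0+t}\big(\lambda(s)-\underline\lambda\big)\,ds. \tag{2}$$

The integral is nonnegative, and its $k$-th component vanishes when $\epsilon\equiv-e_k$. Its inner product with $c$ is at most $\beta t$, with equality for a constant realization. Hence the robustly feasible open-loop controls are exactly the plans, and a plan's worst-case cost exceeds its planned cost by $\beta\tau^2/2$. In particular,

$$V^{\rm sta}=W+\Delta. \tag{3}$$

Solving the static robust problem at every observation thus gives the following controller.

**Definition 3.** At time $T_{i-1}$, the *re-optimizing controller* chooses a cheapest plan from $x(T_{i-1})$ with horizon $T-T_{i-1}$, and follows it during period $i$.

This controller is feasible by (2). All our bounds on its worst-case cost $V^{\rm re}$ hold however ties between plans are broken.

## 3 Lower Bounds on the Adaptive Cost

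We first show that removing input never forces more processing or more inventory.

**Lemma 1.** Let $0\le a'\le a$, $v\ge0$ and $z=a-Gv\ge0$. Then there is $v'$ with $0\le v'\le v$ and $0\le a'-Gv'\le z$.

*Proof.* Put

$$o_k=a_k+\sum_jP_{jk}\mu_jv_j=z_k+\sum_{j:\,k(j)=k}\mu_jv_j.$$

For $\theta\in[0,1]^K$, define

$$F_k(\theta)=\frac1{o_k}\Big(a'_k+\sum_jP_{jk}\mu_jv_j\theta_{k(j)}\Big).$$

If $o_k=0$, the bracket vanishes and we set $F_k=0$. The map $F$ is continuous and sends $[0,1]^K$ into itself, so it has a fixed point $\theta$. With $v'_j=\theta_{k(j)}v_j$, we get

$$(a'-Gv')_k=\theta_ko_k-\theta_k(o_k-z_k)=\theta_kz_k.\qquad\square$$

The next quantity measures the cost of handling arrivals at a constant rate, when any unserved residue is charged for the whole horizon:

$$\varphi=\sup_{\lambda\in\Lambda}\ \min\{g^\top\eta+T\,c^\top z:\ \eta\in E,\ z=\lambda-G\eta\ge0\}. \tag{4}$$

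If $d=0$ and there is no overload, then $\varphi=0$.

**Lemma 2.** We have (i) $W+\delta\le V^{\rm ada}$ and (ii) $T\varphi\le2V^{\rm ada}$. Consequently, $V^{\rm sta}\le pV^{\rm ada}$.

*Proof.* Fix a feasible partially adaptive controller.

(i) Run it under a constant realization $\lambda^*$ that attains $\beta$. In period $i$, put

$$y(t)=x(t)-(t-T_{i-1})(\lambda^*-\underline\lambda).$$

Switching to $\epsilon\equiv-e_k$ at time $T_{i-1}$ would leave the control in period $i$ unchanged, and would make the level of buffer $k$ equal to $y_k$. Thus $y\ge0$. The function $y$ obeys the planned dynamics, apart from upward jumps at the observation times. The controller's cost is $\delta+\int_0^T(c^\top y+g^\top\eta)\,dt$.

Divide the periods into cells of length at most $\ell$. We build a plan from $\alpha$, with trajectory $y'$, one cell at a time. Suppose that $0\le y'(t)\le y(t+)$ at the start of a cell $(t,t']$. Apply Lemma 1 with

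$$a=y(t+)+(t'-t)\underline\lambda,\qquad a'=y'(t)+(t'-t)\underline\lambda,\qquad v=\int_t^{t'}\eta(s)\,ds.$$

Use the constant effort $v'/(t'-t)\in E$ on this cell. Then $0\le y'(t')\le y(t')$, and $y'$ is affine, hence nonnegative, on the cell.

The resulting plan has no greater processing cost than the controller. Inside cells, both trajectories have derivatives bounded independently of $\ell$, so $y'\le y+O(\ell)$. Letting $\ell\to0$ shows that the controller's cost is at least $\delta+W$.

(ii) Run the controller under any constant $\lambda\in\Lambda$. Integrating the state equation in (1) over $[0,T]$ and multiplying by $2/T^2$ gives $G\bar\eta+\bar z=\lambda+2\alpha/T$, where

$$\bar\eta=\frac2{T^2}\int_0^T(T-t)\eta(t)\,dt\in E,\qquad \bar z=\frac2{T^2}\int_0^Tx(t)\,dt\ge0.$$

The quantity $g^\top\bar\eta+Tc^\top\bar z$ is at most $2/T$ times the controller's cost. Lemma 1 removes the term $2\alpha/T$ without increasing $\bar\eta$ or $\bar z$, which proves (ii).

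Finally, (3) and (i) give $V^{\rm sta}\le W+p\delta\le pV^{\rm ada}$. $\square$

## 4 Performance of the Re-Optimizing Controller

### 4.1 Pausing a plan

Fix a realization. Let $\Psi_i$ be the cost of the plan chosen at $T_{i-1}$. Write $\Psi_i=S_i+Q_i$, where $S_i$ is its planned cost during period $i$ and $Q_i$ is the cost of its remainder. We have $Q_p=0$, and we set $\Psi_{p+1}=0$.

We bound $\Psi_{i+1}$ by modifying the remainder of the previous plan. This device is standard in model predictive control [13], and the residual optimum also serves as a potential in [6]. Our modification pauses the old plan, clears the unplanned arrivals, and then resumes. An immediate pause shows that $\Psi_i$ grows slowly. A later pause bounds the extra cost caused by the arrivals in terms of $\sqrt{Q_i}$.

**Lemma 3.** Along a cheapest plan, the holding cost rate $c^\top y(t)$ is convex in $t$.

*Proof.* Otherwise this continuous function lies strictly above its chord in the interior of some interval. Replace the control on that interval by its average. The trajectory becomes affine there and keeps its endpoints, so it remains nonnegative. The processing cost is unchanged and the holding cost decreases, a contradiction. $\square$

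**Lemma 4.** Let $1\le i\le p$, $h=h_i$ and $\tau=T-T_i$. Then

$$\Psi_{i+1}\le Q_i+\beta h\tau, \tag{5}$$

$$\Psi_{i+1}\le \Psi_i+\tfrac12\beta h^2+h\varphi, \tag{6}$$

$$\Psi_{i+1}\le Q_i+h\sqrt{2\beta Q_i}+\tfrac12\beta h^2+h\varphi. \tag{7}$$

*Proof.* The case $i=p$ is immediate, so let $i<p$. Measure time from $T_i$. Let $y:[0,\tau]\to\mathbb R^K_+$ be the trajectory of the remainder of the old plan, and put $u=c^\top y$.

By (2), the observed state is $y(0)+b$. Here $b=h(\lambda-\underline\lambda)\ge0$, and $\lambda\in\Lambda$ is the average arrival rate in period $i$. In particular, $c^\top b\le\beta h$. Continuing the old plan and leaving $b$ untouched proves (5).

By (4), choose $\bar\eta\in E$ with $z=\lambda-G\bar\eta\ge0$ and $g^\top\bar\eta+Tc^\top z\le\varphi$. For $r\in[0,\tau]$, follow the old plan until time $r$, use $\bar\eta$ for $h$ time units, and then resume the old plan. Since $\underline\lambda-G\bar\eta=z-b/h$, the planned trajectory is

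$$\begin{cases}y(t)+b,&0\le t\le r,\\[2pt] y(r)+\big(1-\frac{t-r}{h}\big)b+(t-r)z,&r\le t\le r+h,\\[2pt] y(t-h)+hz,&r+h\le t\le\tau+h.\end{cases}$$

Every term is nonnegative, so cutting this control off at time $\tau$ gives a plan from $x(T_i)$. Its cost has three parts:

- The terms in $b$ contribute at most $\beta h(r+h/2)$.
- The terms in $z$, together with the effort $\bar\eta$, contribute at most $h\varphi$.
- The terms in $y$, together with the old efforts, contribute $Q_i+hu(r)$ before the cut, and no more after it.

Therefore

$$\Psi_{i+1}\le Q_i+h\big(u(r)+\beta r\big)+\tfrac12\beta h^2+h\varphi. \tag{8}$$

To prove (6), take $r=0$. If the old plan's holding cost rate was at least $u(0)$ throughout period $i$, then $hu(0)\le S_i$, and (8) suffices. Otherwise Lemma 3 implies that $u\ge u(0)$ on $[0,\tau]$. In that case, cutting off the last $h$ time units saves at least $hu(0)$, which cancels that term in (8).

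For (7), the case $\beta=0$ follows from (5). Let $\beta>0$ and $q=\sqrt{2Q_i/\beta}$. If $q\ge\tau$, then (5) again suffices. If $q=0$, then $u\equiv0$ and we take $r=0$ in (8). Otherwise,

$$\min_{0\le r\le\tau}\big(u(r)+\beta r\big)\le\frac1q\int_0^q\big(u(r)+\beta r\big)\,dr\le\frac{Q_i}q+\frac{\beta q}2=\sqrt{2\beta Q_i}.$$

Taking a minimizing $r$ in (8) completes the proof. $\square$

### 4.2 The geometric-mean bound

We now sum these inequalities over the periods. Note that $\Psi_1$ does not depend on the realization.

**Proposition 5.** Let $M=\Psi_1+\delta+T\varphi$. Then $V^{\rm re}\le2\sqrt{(\Psi_1+\Delta)M}$.

*Proof.* Fix a realization, and put $\tau_i=T-T_i$ and

$$R_i=\Psi_{i+1}-Q_i+\tfrac12\beta h_i^2.$$

By (2), the actual cost $C$ satisfies

$$C\le\sum_{i=1}^p\big(S_i+\tfrac12\beta h_i^2\big)=\Psi_1+\sum_{i=1}^pR_i. \tag{9}$$

Inequality (5) gives $R_i\le\beta h_i(\tau_i+h_i/2)$. The intervals $[\tau_i,\tau_i+h_i]$ partition $[0,T]$, so $C\le\Psi_1+\Delta$. If $M\ge\Delta$, then $\Psi_1+\Delta\le2M$, and the claim follows.

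Suppose that $M<\Delta$, so that $\beta>0$. Let $s=\sqrt{2M/\beta}$. Since $\delta\le M<\Delta$, we have $h_i\le s<T$ for every $i$. Summing (6) shows that $\Psi_{i+1}\le M$ for every $i$.

If $Q_i\le\beta(s-h_i)^2/2$, then (7) gives $R_i\le\beta h_is+h_i\varphi$. Otherwise,

$$R_i\le M-Q_i+\tfrac12\beta h_i^2\le\tfrac12\beta\big(s^2-(s-h_i)^2+h_i^2\big)=\beta h_is.$$

Combining these bounds with the one from (5) yields

$$R_i\le h_i\varphi+\beta h_i\min\{s,\ \tau_i+h_i/2\}.$$

The sum $\sum_ih_i\min\{s,\tau_i+h_i/2\}$ is a midpoint sum for

$$\int_0^T\min\{s,t\}\,dt=sT-\frac{s^2}{2}.$$

It is exact except on the interval containing $s$, where it exceeds the integral by at most one eighth of the squared length of that interval. Substituting into (9) and using $\beta s^2/2=M$ gives

$$C\le\Psi_1+T\varphi+\beta sT-M+\frac\delta4\le\beta sT=2\sqrt{\Delta M}.\qquad\square$$

**Theorem 6.** Under Assumption 1, for every network and every choice of observation times,

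$$V^{\rm re}\le2\sqrt{3\,V^{\rm sta}V^{\rm ada}}\le2\sqrt{3p}\;V^{\rm ada}.$$

If there are no processing costs and no overload, then

$$V^{\rm re}\le2\sqrt{V^{\rm sta}V^{\rm ada}}\le2\sqrt p\;V^{\rm ada}.$$

*Proof.* Here $\Psi_1=W$, so $\Psi_1+\Delta=V^{\rm sta}$. Lemma 2 gives $M\le3V^{\rm ada}$ in general, and $M\le V^{\rm ada}$ when $\varphi=0$. Apply Proposition 5, and then use $V^{\rm sta}\le pV^{\rm ada}$. $\square$

### 4.3 A polynomial-time version

A *polynomial-time controller* is an algorithm that receives a rational instance and the states observed so far, and outputs a piecewise-constant control for the next period. Its running time must be polynomial in $p$ and the size of this input.

Exact re-optimization requires solving an SCLP. We avoid this by using a time grid that is geometric near zero, following the discretization idea of Fleischer and Sethuraman [9].

Let $p\ge2$ and $h_i=h=T/p$. Let $n_0\ge1$ be the least integer with

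$$2^{-n_0}h\,\|G^\top c\|_1\le c^\top\alpha,$$

and take $n_0=1$ if $c^\top\alpha=0$. The *grid* consists of $T_0,\dots,T_p$ and the points $2^{-n}h$ for $1\le n\le n_0$. Its size is polynomial.

The *grid controller* follows Definition 3, but optimizes only over plans that are constant between consecutive grid points. Each optimization is a linear program, because nonnegativity need only be checked at grid points.

**Theorem 7.** Under Assumption 1 and with $p\ge2$ equal periods, the grid controller is a feasible polynomial-time controller. Its worst-case cost is at most $12\sqrt{V^{\rm sta}V^{\rm ada}}\le12\sqrt p\;V^{\rm ada}$.

*Proof.* Lemma 3 holds for cheapest grid plans, by averaging over two adjacent cells. In Lemma 4, the function $u(r)+\beta r$ is affine between multiples of $h$, so it has a minimizer at such a multiple. Pausing there, or at $r=0$, produces a grid plan. Thus Lemma 4 and Proposition 5 apply, with $\Psi_1$ the least cost of a grid plan from $\alpha$.

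We claim that $\Psi_1\le4W+h\varphi$. Take an unrestricted plan of cost $W$, with convex holding cost rate $u$. Write the grid as $0=t_0<\dots<t_{N+1}=T$, and put $\ell_n=t_n-t_{n-1}$. Then $\ell_n\le\ell_{n+1}\le2\ell_n$.

On each cell up to $t_N=T-h$, replace the control by its average. This preserves the state at the grid points. On the last cell, use a constant $\bar\eta\in E$ with $z=\underline\lambda-G\bar\eta\ge0$ and $g^\top\bar\eta+Tc^\top z\le\varphi$. Such an effort exists by (4) and Lemma 1.

The result is a grid plan. Its last cell costs at most $hu(t_N)+h\varphi$, and its earlier holding cost is the trapezoidal sum of $u$. Its total cost is therefore at most the original processing cost plus

$$h\varphi+\tfrac12t_1u(0)+\sum_{n=1}^N3\ell_nu(t_n).$$

By convexity and nonnegativity,

$$2\ell_nu(t_n)\le\int_{t_n-\ell_n}^{t_n+\ell_n}u\le\int_{t_{n-1}}^{t_{n+1}}u,$$

so the sum is at most $3\int_0^Tu$. Also $u(t)\ge u(0)-t\|G^\top c\|_1$, so the choice of $n_0$ gives $\frac12t_1u(0)\le\int_0^{t_1}u$. This proves the claim.

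Since $h\le T/2$, Lemma 2 now gives $M\le7V^{\rm ada}$ and $\Psi_1+\Delta\le5V^{\rm sta}$. The result follows from Proposition 5 and $2\sqrt{35}<12$. $\square$

## 5 Comparison with PAdA Controllers

Both examples in this section have $T=p\ge2$, unit periods, $\Gamma=1$, no processing costs and no overload.

### 5.1 The cost of ignoring later adaptation

**Example 1.** There are three buffers, with $\alpha=(B,0,0)$ for some $B\ge1$, and $c=(1+1/p,\,1,\,1)$. Only buffer 3 has exogenous arrivals, with $\lambda_3(t)\in[0,1]$. There are three servers:

- Server 1 has rate $1$. It can send fluid from buffer 1 out of the system, or from buffer 2 to buffer 3.
- Server 2 has rate $B$ and sends fluid from buffer 1 to buffer 2.
- Server 3 has rate $1$ and sends fluid from buffer 3 out of the system.

The static plan sees a small saving in moving fluid to buffer 2. That move commits the fluid to server 3, which may later be needed for arrivals.

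**Theorem 8.** In Example 1:

(i) if $B=\sqrt{2p}$, then $V^{\rm re}\ge\frac12\sqrt p\;V^{\rm aff}$;

(ii) if $B=p^{3/4}$, then $V^{\rm re}\ge(2-o(1))\sqrt{V^{\rm sta}V^{\rm ada}}$ as $p\to\infty$.

Hence the order $\sqrt p$ in Theorem 6 is best possible, as is the constant $2$ in its geometric-mean bound without processing costs or overload.

*Proof.* Here $\underline\lambda=0$ and $\beta=1$. Every initial plan satisfies

$$y_1(t)\ge\big(B-(B+1)t\big)^+,\qquad y_1(t)+y_2(t)\ge(B-t)^+,\qquad y_3(t)\ge0.$$

One plan attains all three bounds at all times. It runs servers 1 and 2 on buffer 1 until that buffer is empty, and then drains buffer 2 through servers 1 and 3. Since $c^\top y=y_1/p+(y_1+y_2)+y_3$, every cheapest plan attains all three bounds.

Now take $\lambda_3\equiv1$. During the first period the actual total content equals $B$, and buffer 1 is empty by time $1$. Afterwards the only exit is server 3, whose rate equals the arrival rate. The total content never falls below $B$, so

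$$V^{\rm re}\ge Bp.$$

In contrast, server 1 can send the initial fluid directly out at cost at most $A=(1+1/p)B^2/2$. Thus $V^{\rm sta}\le A+p^2/2$.

Combine this with the affine rule that server 3 uses effort $x_3(T_{i-1})$ in period $i$. For $t\in[0,1]$,

$$x_3(T_{i-1}+t)=(1-t)x_3(T_{i-1})+\int_{T_{i-1}}^{T_{i-1}+t}\lambda_3(s)\,ds.$$

By induction, $0\le x_3\le1$. This PAdA controller is therefore feasible, and $V^{\rm ada}\le V^{\rm aff}\le A+p$.

For $B=\sqrt{2p}$, we have $V^{\rm aff}\le2p+1\le2\sqrt2\,p$ and $V^{\rm re}\ge\sqrt2\,p^{3/2}$, which gives (i). For $B=p^{3/4}$, we have $V^{\rm sta}V^{\rm ada}\le(1+o(1))B^2p^2/4$, which gives (ii). $\square$

### 5.2 The cost of the affine restriction

The loss in the opposite direction can be of higher order. We use the fact that a nonnegative affine function on a symmetric set is at most twice its value at the center. The same symmetry principle underlies [3].

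**Example 2.** There are three initially empty buffers, with unit holding costs and arrival rates $\lambda_k=1+\epsilon_k$. Each has a dedicated server of rate $1$. A fourth server, also of rate $1$, can serve any of them. All processed fluid leaves the system.

**Theorem 9.** In Example 2, $V^{\rm aff}\ge p^2/6$ and $V^{\rm re}\le4p$. In particular, $V^{\rm aff}\ge\frac p{24}V^{\rm re}\ge\frac p{24}V^{\rm ada}$.

*Proof.* Run a feasible PAdA controller under the constant realizations $\epsilon\in\{0,\pm e_k\}$. Induction over the periods gives

$$\eta(t;e_k)+\eta(t;-e_k)=2\eta(t;0).$$

Let $\sigma_k(t;\epsilon)$ be the cumulative effort of the fourth server on buffer $k$. Nonnegativity gives $\sigma_k(t;e_k)\le2\sigma_k(t;0)$, and the capacity constraint gives $\sum_k\sigma_k(t;0)\le t$. Hence

$$\sum_{k=1}^3x_k(t;e_k)\ge\sum_{k=1}^3\big(2t-t-\sigma_k(t;e_k)\big)\ge t.$$

One of the three realizations $e_k$ therefore costs at least $p^2/6$.

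For re-optimization, we show by induction that each chosen plan is empty after one period. This holds for the first plan, since $\alpha=\underline\lambda=0$. If it holds for the previous plan, the observed state $\xi$ consists of one period's arrivals. Thus $\sum_k(\xi_k-1)^+\le1$ and $2\le\sum_k\xi_k\le4$.

Choose $\theta\in(0,1]$ with $\sum_k(\xi_k-\theta)^+=\theta$. Run dedicated server $k$ until time $\min\{\xi_k,\theta\}$. During $[0,\theta]$, let the fourth server give effort $(\xi_k-\theta)^+/\theta$ to buffer $k$. This is a plan, and it empties the network at time $\theta$.

By time $t\le\theta$, it has removed $t+\sum_k\min\{\xi_k,t\}$, which no plan can exceed. It therefore minimizes the total content at every time, so every cheapest plan is empty from time $\theta$ on. This completes the induction.

By Lemma 3, the planned content $t$ time units into a period is at most $4(1-t)$. New arrivals add at most $4t$. Thus $V^{\rm re}\le4p$. $\square$

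## 6 A Lower Bound for Polynomial-Time Controllers

In Example 1, the loss comes from committing fluid to a server that arrivals can keep busy. We now show that avoiding such a commitment is NP-hard.

We use the following consequence of Håstad's theorem [11]. There is a polynomial-time map from Boolean formulas $\psi$ to CNF formulas with exactly three literals per clause. The image is satisfiable if $\psi$ is, and otherwise no assignment satisfies more than $9/10$ of its clauses.

If the image has $m$ clauses, form the usual graph $H$ on its $3m$ literal occurrences. Two occurrences are adjacent if they share a clause or contradict each other. The graph has no isolated vertices, and its independence number $\operatorname{ind}(H)$ is the largest number of simultaneously satisfiable clauses. Thus $\operatorname{ind}(H)=m$ if $\psi$ is satisfiable, and $\operatorname{ind}(H)\le9m/10$ otherwise.

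### 6.1 A network associated with a graph

Orient the edges of $H$ arbitrarily. The network $N(H)$ has unit holding costs, no processing costs, budget $\Gamma=m$, and the following components.

- Each vertex $v$ has a buffer with arrival rate $1+\epsilon_v$, and a server of rate $\deg(v)+1$. This server can send the fluid of buffer $v$ out of the system.
- Each edge $f$ has a buffer $f$ with certain arrival rate $1$, and a buffer $f'$ with no exogenous arrivals. The server at the tail of $f$ can move fluid from $f$ to $f'$. The server at its head can send fluid from $f'$ out.
- There is an *entry buffer* with no exogenous arrivals.
- A *pool server* of rate $m$ can send fluid out from the entry buffer and from every buffer $f$.

**Lemma 10.**

(i) The network $N(H)$ has no overload. If $\operatorname{ind}(H)\le9m/10$, every $\lambda\in\Lambda$ can be served using at most $19/20$ of the pool server.

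(ii) If $\operatorname{ind}(H)=m$, there is a constant realization with the following property. Under any feasible control, the total content of $N(H)$ is always at least the amount delivered so far to its entry buffer from outside.

*Proof.* (i) On the vertex buffers, every admissible $\epsilon$ is dominated by a convex combination of indicators $\mathbf 1_U$ with $|U|=m$. By convexity and Lemma 1, it suffices to treat $\epsilon=\mathbf 1_U$.

Take a maximal matching in the subgraph induced by $U$, and let $\nu$ be its size. The unmatched vertices of $U$ are independent, so $m-2\nu\le\operatorname{ind}(H)$. Adding one incident edge for each of them gives a set $F$ of at most $m-\nu$ edges that meets every vertex of $U$.

Serve the arrivals of the edges in $F$ at the pool. Serve the arrivals of every other edge through its two endpoints. A vertex in $U$ has one extra unit of its own arrivals, but is relieved of at least one edge. Every vertex server is therefore within capacity. The pool load is at most $m-\nu$, and $\nu\ge m/20$ when $\operatorname{ind}(H)\le9m/10$.

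(ii) Let $U$ be independent with $|U|=m$, and take $\epsilon\equiv\mathbf 1_U$. Mark the entry buffer, the vertex buffers in $U$, every buffer $f$ whose edge meets $U$, and every buffer $f'$ whose edge has its head in $U$.

Since $U$ is independent, exogenous fluid enters the marked buffers at total rate $2m+\sum_{v\in U}\deg(v)$. A vertex server outside $U$ never removes fluid from the marked set. Indeed, the only marked buffers it serves are buffers $f$ with head in $U$, and then $f'$ is also marked.

The servers in $U$ and the pool have total rate

$$\sum_{v\in U}\big(\deg(v)+1\big)+m=2m+\sum_{v\in U}\deg(v).$$

They can at most offset the exogenous arrivals. The marked content is thus at least the amount delivered to the entry buffer. $\square$

### 6.2 The reduction

We force the controller to choose between two such networks. The last step of the proof is Selman's argument that a polynomial-time selector for satisfiability implies P = NP [14].

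**Theorem 11.** Fix $p\ge2$. Consider the instances that satisfy Assumption 1 and have $p$ equal periods, no processing costs and no overload. Unless P = NP, no polynomial-time controller is feasible with worst-case cost at most $\frac{\sqrt p}{60}V^{\rm ada}$ on all these instances.

*Proof.* We may assume that $p\ge3600$, since otherwise the factor is below one. Suppose that such a controller exists.

**The instance.** Given formulas $\psi_0$ and $\psi_1$, construct their graphs $H_0$ and $H_1$. By repeating the clause lists, we may give both the same $m$. Put $T=p$, $\Gamma=m$ and $B=m\lfloor\sqrt p\rfloor$.

Take initially empty copies of $N(H_0)$ and $N(H_1)$. Add a *dispatch buffer* with initial content $B$, holding cost $p$ and no arrivals. A new server of rate $pB$ can move its fluid to either entry buffer. By Lemma 10(i), this instance has no overload.

**A good controller.** Suppose that $\psi_b$ is unsatisfiable. Send all the initial fluid to $N(H_b)$ during $[0,1/p]$. The dispatch buffer incurs cost $B/2$, and the entry buffer incurs at most $B$ in the first period. From time $1$, drain the entry buffer with $1/20$ of its pool server. This costs at most $10B^2/m\le10mp$.

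On the other buffers, use a constant effort with $G\eta=\underline\lambda$ in the first period. In each later period, use a constant effort with $G\eta=\lambda'$, where $\lambda'$ is the previous period's average arrival rate. Lemmas 1 and 10(i) provide such efforts while leaving the reserved pool capacity free.

Set $\lambda'=\underline\lambda$ for the first period. By induction, the state of these buffers $t$ time units into period $i$ is

$$(1-t)(\lambda'-\underline\lambda)+\int_{T_{i-1}}^{T_{i-1}+t}\big(\lambda(s)-\underline\lambda\big)\,ds\ \ge0.$$

In particular, $\lambda'$ can be read from the observed state. Only the $6m$ vertex buffers contribute to this expression, and their total content is at most $7m$. Consequently,

$$V^{\rm ada}\le\tfrac32B+10mp+7mp\le19mp. \tag{10}$$

**The first decision.** Run the assumed controller for the first period, and compute the amounts $D_0$ and $D_1$ that it sends to the two entry buffers. These do not depend on the realization. Choose $a\in\{0,1\}$ with $D_a\ge D_{1-a}$.

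We claim that if $\psi_a$ is satisfiable, then the controller's worst-case cost is at least $(p-1)B/3$. If $D_0+D_1<2B/3$, the dispatch buffer alone costs at least $pB/3$ in the first period. Otherwise $D_a\ge B/3$. Spending the whole budget on $N(H_a)$ as in Lemma 10(ii) then keeps its content at least $B/3$ throughout $[1,p]$. This proves the claim.

If $\psi_a$ were satisfiable and $\psi_{1-a}$ were not, the claim and (10) would give a ratio of at least

$$\frac{(p-1)\lfloor\sqrt p\rfloor}{57p}>\frac{\sqrt p}{60},$$

where the inequality uses $p\ge3600$. This contradicts the assumed guarantee. Hence $\psi_{1-a}$ is satisfiable whenever at least one of the two formulas is.

**Deciding satisfiability.** Given a formula, obtain $\psi_0$ and $\psi_1$ by fixing its first variable to each of its two values. Keep $\psi_{1-a}$ and repeat. Each step takes polynomial time and preserves satisfiability. Once all variables are fixed, evaluating the formula decides the original instance. Thus P = NP. $\square$

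The proof restricts computation only in the first period. The lower bound therefore also holds for controllers with unlimited computing power after that period.

## 7 Conclusion

We compared affine adaptation with re-optimization in robust fluid networks with nonnegative costs and a constant budget over buffers. PAdA controllers can lose a factor of order $p$ to the adaptive optimum. Re-optimization stays within a constant factor of the geometric mean of the static and adaptive optima, and so loses at most order $\sqrt p$. This is also the exact order of the largest advantage that a PAdA controller can have over re-optimization. For equally spaced observations, it is the best order achievable in polynomial time unless P = NP.

Two questions remain open. With processing costs or overload, we know only that the best constant in the geometric-mean bound lies between $2$ and $2\sqrt3$. Also, pausing a plan relies on an arrival set that does not change over time, so our upper bounds do not cover the time-varying and time-interval budgets of [1].

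## References

[1] R. Ben-Gigi, E. Shindin, and S. Shtern. Partially adaptive robust optimization for uncertain fluid processing networks. arXiv:2610.25513, 2026.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Math. Program.*, 99:351–376, 2004.

[3] D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Math. Oper. Res.*, 35(2):284–305, 2010.

[4] D. Bertsimas, E. Nasrabadi, and I. Ch. Paschalidis. Robust fluid processing networks. *IEEE Trans. Autom. Control*, 60(3):715–728, 2015.

[5] D. Bertsimas and M. Sim. The price of robustness. *Oper. Res.*, 52(1):35–53, 2004.

[6] Q. Chen, S. Im, and A. Petety. Online scheduling via gradient descent for weighted flow time minimization. arXiv:2409.03020, 2024.

[7] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.*, 46(2):674–711, 2021.

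[8] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni. Robust combinatorial optimization with exponential scenarios. In *Proceedings of IPCO*, pages 439–453, 2007.

[9] L. Fleischer and J. Sethuraman. Approximately optimal control of fluid networks. IBM Research Report RC22834, 2003.

[10] B. L. Gorissen, İ. Yanıkoğlu, and D. den Hertog. A practical guide to robust optimization. *Omega*, 53:124–137, 2015. arXiv:1501.02634.

[11] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[12] C. Maglaras. Discrete-review policies for scheduling stochastic networks: trajectory tracking and fluid-scale asymptotic optimality. *Ann. Appl. Probab.*, 10(3):897–929, 2000.

[13] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica*, 36(6):789–814, 2000.

[14] A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 13:55–65, 1979.

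[15] H. Ship, E. Shindin, O. Boni, and I. Dattner. A robust server-effort policy for fluid processing networks. In *Proceedings of the 61st IEEE Conference on Decision and Control*, pages 5902–5909, 2022.

[16] G. Weiss. A simplex based algorithm to solve separated continuous linear programs. *Math. Program.*, 115(1):151–198, 2008.
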